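\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathcal{L}}

\title{Asymptotically Optimal Stable Rules in the\\ Competition for Conscious Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the access contest of Drousiotis, Spirakis and Nikoletseas, modules amplify their representations at a cost, and a logit rule chooses which one is broadcast. Valuable content can then lose to content that is cheap to amplify. We ask how much of this loss is unavoidable, and which rule minimises it. There are $M$ modules and $K$ slots, benefits are at most $\bar B$, and costs have curvature at least $m$. Rules are continuous and monotone in own score. A rule is \emph{stable} if it has a pure equilibrium under every information structure with finitely many signals.

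We prove that a rule with finite worst-case loss is stable if and only if the curvature of each access probability in its own score is at most $m/\bar B$. We then show that, as $M/K\to\infty$, the least worst-case loss of intrinsic value per slot among stable rules tends to $(2/3)^{3/2}\sqrt{\bar B/m}$. An explicit threshold rule loses at most this amount in expectation for all $M$ and $K$, in every equilibrium under every information structure. Its equilibrium is unique under complete information. For one slot it is the $1.5$-entmax rule of sparse attention, whereas every stable logit rule has worst-case loss $\Omega(\log M)\sqrt{\bar B/m}$.

The guarantee extends, up to a factor that tends to one with the step size, to gradient dynamics started from zero effort with arbitrarily changing values. When both $K$ and $M/K$ tend to infinity, the constant is optimal even among mechanisms that need not be stable, know the prior, and use communication.
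\end{abstract}

\section{Introduction}

\subsection{Motivation}

Global workspace theories hold that many representations compete for a broadcast channel that can carry only a few \cite{baars,dehaene}. Drousiotis, Spirakis and Nikoletseas \cite{dsn} made this competition into a game. Each module adds costly effort to the intrinsic value of its representation, and the access rule sees only the sum. For the logit rule, they showed that a less valuable representation can capture access, and that a pure equilibrium exists when the rule is flat enough relative to the costs. They also showed that no continuous rule always selects the highest score.

These results describe a tension but do not measure it. A flat rule wastes slots on poor content. A sharp rule rewards amplification, and the contest may have no stable outcome. The difficulty should be greatest when a few valuable representations face a very large number of distractors, which is the normal situation of a workspace.

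How well, then, can access track value under the best possible rule? Must the loss grow with the number of modules? What does a good rule look like? We answer these questions without assuming a functional form for the rule. The rule we obtain does not need to know the values, the individual costs, or what the modules know about one another.

\subsection{Relevant Work}

The access contest belongs to the family of tournaments and difference-form contests \cite{lazear,hirshleifer}. Morgan, Tumlinson and V\'ardy \cite{morgan} study how the precision of a contest affects effort. Letina, Liu and Netzer \cite{letina} optimise over contest success functions for a principal who values effort and knows the costs. Here effort only obscures value, and the costs are unknown.

Concavity is the classical sufficient condition for a pure equilibrium \cite{debreu,rosen}, and it is the one used in \cite{dsn}. Our characterisation of stable rules is a converse. It is in the spirit of results that identify the cost functions or sharing rules that always give pure equilibria in congestion and cost-sharing games \cite{harks,gopalakrishnan}.

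The closest economic work concerns allocation with falsifiable scores. Perez-Richet and Skreta \cite{prs22,prs24} derive optimal tests and approval mechanisms for one agent with a known prior. The idea that the allocation schedule should follow the shape of the falsification cost appears in their work. Li and Qiu \cite{liqiu} characterise optimal mechanisms for several agents with independent types, a known prior and a known linear cost. We seek one rule for all priors, all information structures and a whole class of costs.

A separate literature trades selection quality against smoothness. Epasto et al.\ \cite{epasto} give optimal trade-offs for soft-max functions. Goldberg, Fanti and Shah \cite{goldberg} prove that a clipped linear lottery has nearly minimax regret among Lipschitz rules for selecting $K$ of $M$ candidates. In these trade-offs smoothness is imposed, and regret is measured in the submitted scores. In our problem the smoothness constraint is derived from equilibrium existence and is of second order, and loss is measured in hidden values. Clipped linear rules violate this constraint at their lower kink. Our lower bound for stable rules uses the same kind of instance as \cite{goldberg}, with a few candidates raised above a tie.

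The entmax rules are not new. Peters, Niculae and Martins \cite{peters} developed them for sparse attention, extending sparsemax \cite{martins}. Our efficiency proof adds multiples of local incentive constraints to the objective, a technique familiar from local smoothness \cite{roughgarden} and informationally robust auction design \cite{brooks}. The link between such first-order arguments and gradient play is studied by Ahunbay \cite{ahunbay}. To our knowledge, the characterisation of stability, the minimax constant and the strategic optimality of entmax are new.

\subsection{Contributions}

We use the cost and benefit assumptions of \cite{dsn}, in units where $\bar B=m=1$. Access rules are continuous and monotone in own score. Our results are the following.

\begin{enumerate}
\item A rule with finite worst-case loss has a pure equilibrium under every information structure with finitely many signals if and only if each $p_i-s_i^2/2$ is concave in the score $s_i$. These structures include ones where a module is unsure of its own value. Under complete information, the same condition is necessary for equilibrium always to be unique, and also for equilibrium access always to vary continuously with values (Theorem~\ref{thm:curvature}).

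\item An explicit threshold rule has all three of these properties (Theorem~\ref{thm:unique}). Its expected loss is at most $(2/3)^{3/2}\approx0.544$ per slot in every equilibrium under every information structure (Theorem~\ref{thm:upper}). A nearly identical bound holds on average along gradient dynamics with small steps started from zero effort, whether or not they converge (Theorem~\ref{thm:dynamics}).

\item Every rule with any one of the three properties has worst-case loss at least
\[
\left(\frac23\right)^{3/2}-\frac23\sqrt{\frac{2K}{M-K+1}}
\]
per slot (Theorem~\ref{thm:minimax}). The threshold rule is therefore asymptotically minimax as $M/K\to\infty$.

\item Consider arbitrary mechanisms that may use messages and know the prior. As $M/K\to\infty$, they can improve on this worst-case guarantee by at most a factor $3/2$. If also $K\to\infty$, the factor tends to one (Theorem~\ref{thm:general}).
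\end{enumerate}

\section{The Access Contest}

\subsection{Modules, scores, and access}

There are $M$ modules and $K$ slots, with $1\le K<M$. Module $i$ has intrinsic value $v_i\in\R$, chooses effort $e_i\ge0$, and presents the score $s_i=v_i+e_i$. We write $x_+=\max\{x,0\}$, and $\one_S$ for the indicator vector of a set $S$.

\begin{definition}[Access rule]
An \emph{access rule} is a continuous map $p:\R^M\to[0,1]^M$ such that $\sum_ip_i(s)=K$ and each $p_i$ is nondecreasing in $s_i$. It is \emph{decisive} if the probabilities of the $K$ highest-scoring modules tend to one, uniformly, as the gap between the $K$th and $(K+1)$st highest scores tends to infinity.
\end{definition}

Continuity and monotonicity are the budget robustness and value monotonicity axioms of \cite{dsn}. We do not require anonymity or differentiability. Every vector $p(s)$ is the vector of marginals of a lottery over sets of $K$ modules.

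The \emph{loss} of an access vector $x$ at values $v$ is
\[
\Lambda(v,x):=\max_{|S|=K}\sum_{i\in S}v_i-\sum_ix_iv_i .
\]

\subsection{Costs, information, and payoffs}

Module $i$ has payoff $B_ip_i(s)-c_i(e_i)$.

\begin{assumption}[Costs and benefits]\label{ass}
There are constants $m,\bar B>0$ such that $0\le B_i\le\bar B$, and each $c_i:[0,\infty)\to\R$ is twice continuously differentiable and nondecreasing, with $c_i''\ge m$.
\end{assumption}

We measure values and efforts in units of $\sqrt{\bar B/m}$ and payoffs in units of $\bar B$. Thus $\bar B=m=1$ from now on, and a loss is converted to the original units by multiplying it by $\sqrt{\bar B/m}$. Assumption~\ref{ass} gives
\begin{equation}\label{eq:cost}
c_i'(x)\ge x,\qquad c_i(x)-c_i(0)\ge x^2/2 .
\end{equation}
Hence any effort above $\sqrt2$ is strictly worse than zero effort. A module with $B_i=0$ is called \emph{passive}. Its only best response is zero effort.

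\begin{definition}[Environment and equilibrium]
An \emph{environment} is a joint distribution of an integrable value vector $v$ and signals $t_1,\dots,t_M$ in standard Borel spaces. The signal $t_i$ determines a pair $(B_i,c_i)$ satisfying Assumption~\ref{ass}. A \emph{pure equilibrium} is a profile of measurable efforts $e_i(t_i)$ such that, almost surely, $e_i(t_i)$ maximises
\[
B_i\,\E[p_i(v_i+x,s_{-i})\mid t_i]-c_i(x)
\]
over $x\ge0$. The environment is \emph{finite} if each signal takes finitely many values. It has \emph{complete information} if values and signals are deterministic.
\end{definition}

The model of \cite{dsn} is the complete-information case with one slot and the logit rule. Signals may contain payoff-irrelevant randomness, so mixed and correlated equilibria are pure equilibria of suitable environments.

\begin{definition}[Worst-case loss]
The \emph{worst-case loss} $\Loss(p)$ is the supremum of $\E\,\Lambda(v,p(v+e))$ over all environments and all their pure equilibria $e$.
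\end{definition}

A rule with $\Loss(p)<\infty$ is decisive. Indeed, let all modules be passive, and let the set $S$ of the $K$ highest values lead the rest by $G$. Then $\Loss(p)\ge G\sum_{i\in S}(1-p_i(v))$.

\section{Equilibrium Guarantees}

We consider three ways to require a well-behaved outcome.

\begin{definition}[Stable, determinate and robust rules]
An access rule is
\begin{itemize}
\item \emph{stable} if every finite environment has a pure equilibrium;
\item \emph{determinate} if every complete-information environment has exactly one pure equilibrium;
\item \emph{robust in equilibrium} if, under complete information and for all fixed benefits and costs, one can select a possibly mixed Nash equilibrium for each $v$ so that expected access is continuous in $v$.
\end{itemize}
\end{definition}

\subsection{Concavity is necessary}

Each requirement leads to the following condition:
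\begin{equation}\label{eq:C}
t\longmapsto p_i(t,s_{-i})-t^2/2\quad\text{is concave on $\R$, for all $i$ and $s_{-i}$.}\tag{C}
\end{equation}
We need two lemmas. The first turns a failure of \eqref{eq:C} into a gap in a best response. The second finds, inside any decisive rule, a duel in which the two modules react to each other in opposite directions.

\begin{lemma}[A gap in the best response]\label{lem:gap}
Let $P:\R\to[0,1]$ be continuous and nondecreasing, and suppose $P(t)-t^2/2$ is not concave. Then there are $\gamma>1$, $a\in\R$ and $0\le x^-<x^\circ<x^+\le\sqrt2$ such that $x^-$ and $x^+$ maximise
\[
H(x):=P(a+x)-\gamma x^2/2
\]
over $\R$, while $x^\circ$ does not.
\end{lemma}

\begin{proof}
Limits of concave functions are concave, so $W(t):=P(t)-\gamma t^2/2$ is not concave for some $\gamma>1$. Let $T(a)$ be the set of maximisers of $P(t)-\gamma(t-a)^2/2$, or equivalently of $W(t)+\gamma at$. It is a nonempty compact subset of $[a,a+\sqrt2]$, and $T$ has a closed graph.

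If every $t$ belonged to some $T(a)$, then $W$ would have a supporting line from above at every point and would be concave. So some $t^\circ$ belongs to no $T(a)$. The sets $\{a:\min T(a)\le t^\circ\}$ and $\{a:\max T(a)\ge t^\circ\}$ are closed and nonempty, and they cover $\R$. They therefore share a point $a$. Take $x^-=\min T(a)-a$, $x^\circ=t^\circ-a$ and $x^+=\max T(a)-a$.
\end{proof}

\begin{lemma}[A duel]\label{lem:duel}
Let $p$ be a decisive access rule. There is an integrable random value vector $v^D$ such that
\[
F_k(x_1,x_2):=\E\,p_k\bigl(v^D+(x_1,x_2,0,\dots,0)\bigr),\qquad k=1,2,
\]
are smooth, have bounded second derivatives on $\R^2$, and satisfy
\[
\partial_{12}F_1<0,\qquad\partial_{12}F_2>0,\qquad\partial_2F_2>0,\qquad\partial_{22}F_2<1\qquad\text{on }[0,2]^2 .
\]
\end{lemma}

\begin{proof}
Let $Z_1,Z_2$ be independent standard normal variables, with distribution function $\Phi$. For $R>0$, let $\omega_R$ consist of $K-1$ entries $R^2$ and $M-K-1$ entries $-R^2$. Put $v^D=(RZ_1,R(Z_2+1),\omega_R)$. Then
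\[
F_k(Ry_1,Ry_2)=\int_{\R^2}p_k(Ru_1,Ru_2,\omega_R)\,\Phi'(u_1-y_1)\,\Phi'(u_2-1-y_2)\,du .
\]
This is a Gaussian convolution of a bounded function, so it is smooth with bounded derivatives.

For $u_1\ne u_2$, decisiveness shows that $p_k(Ru_1,Ru_2,\omega_R)$ tends to the indicator of $u_k>u_{3-k}$ as $R\to\infty$. Derivatives in $y$ fall on the Gaussian factors. By dominated convergence, the functions $y\mapsto F_k(Ry)$ converge with their first two derivatives, uniformly on compact sets, to
\[
G_1(y)=\Phi\!\left(\frac{y_1-y_2-1}{\sqrt2}\right),\qquad G_2=1-G_1 .
\]
Since $\Phi''>0$ on the negative axis, we have $\partial_{12}G_1<0$, $\partial_{12}G_2>0$ and $\partial_2G_2>0$ near the origin. The square $x\in[0,2]^2$ corresponds to $y\in[0,2/R]^2$, so the first three inequalities hold for large $R$. The fourth holds because $\partial_{22}F_2=O(R^{-2})$.
\end{proof}

\begin{theorem}[Characterisation of stability]\label{thm:curvature}
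Let $p$ be an access rule.
\begin{enumerate}
\item[(a)] If $p$ satisfies \eqref{eq:C}, then it is stable.
\item[(b)] If $p$ is decisive and stable, then it satisfies \eqref{eq:C}.
\item[(c)] If $p$ is determinate or robust in equilibrium, then it satisfies \eqref{eq:C}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In a finite environment, treat each pair $(i,t_i)$ of positive probability as a player with action set $[0,\sqrt2]$. Payoffs are continuous by dominated convergence. They are concave in own effort by \eqref{eq:C} and $c_i''\ge1$. A game with finitely many players, compact convex action sets and such payoffs has a pure equilibrium \cite{debreu,rosen}. By \eqref{eq:cost}, efforts above $\sqrt2$ are not profitable deviations.

For (b) and (c), suppose \eqref{eq:C} fails. After relabelling, it fails for $P=p_1(\cdot,\bar s_{-1})$ at some $\bar s_{-1}$. Take $\gamma,a,x^-,x^\circ,x^+$ and $H$ from Lemma~\ref{lem:gap}.

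(b) Take $v^D,F_1,F_2$ from Lemma~\ref{lem:duel}. For $x_1\in[0,2]$, the function $x_2\mapsto F_2(x_1,x_2)-x_2^2/2$ is strictly concave on $[0,2]$ and has positive derivative at zero. It therefore has a unique maximiser $r(x_1)\in(0,\sqrt2]$ over $x_2\ge0$. Implicit differentiation gives $r'=\partial_{12}F_2/(1-\partial_{22}F_2)>0$. Put $\bar x_2=r(x^\circ)$.

Consider an environment with two regimes. With probability $1-\varepsilon$, the values are $(a,\bar s_{-1})$ and module $2$ is passive. With probability $\varepsilon$, the values are $v^D$ and module $2$ has benefit $1$ and cost $x^2/2$. Module $2$ observes the regime, and there are no other signals. Modules $3,\dots,M$ are always passive. Module $1$ has benefit $1$ and cost
\[
c_1(x)=(1-\varepsilon)\frac{\gamma x^2}{2}+\varepsilon\bigl[F_1(x,\bar x_2)-F_1(0,\bar x_2)\bigr].
\]
This cost is smooth and nondecreasing. Since $\gamma>1$ and $\partial_{11}F_1$ is bounded, we can fix $\varepsilon\in(0,1)$ so small that $c_1''\ge1$.

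Suppose there is a pure equilibrium, in which module $1$ chooses $e_1\le\sqrt2$. In the second regime module $2$ chooses $r(e_1)$. Up to a constant, module $1$'s payoff from effort $x$ is then
\[
(1-\varepsilon)H(x)+\varepsilon J(x),\qquad J(x):=F_1(x,r(e_1))-F_1(x,\bar x_2).
\]
There are three cases.
\begin{itemize}
\item If $e_1>x^\circ$, then $r(e_1)>\bar x_2$. Since $\partial_{12}F_1<0$, the function $J$ is strictly decreasing on $[0,2]$. Hence $x^-$ is strictly better than $e_1$.
\item If $e_1<x^\circ$, then $J$ is strictly increasing on $[0,2]$, and $x^+$ is strictly better than $e_1$.
\item If $e_1=x^\circ$, then $J=0$, and $x^+$ is strictly better than $e_1$.
\end{itemize}
Thus this finite environment has no pure equilibrium.

(c) Let the modules other than $1$ be passive, with values $\bar s_{-1}$. Give module $1$ benefit $1$ and cost $\gamma x^2/2$. At $v_1=a$, both $x^-$ and $x^+$ give equilibria, so $p$ is not determinate.

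If the scores $t$ and $t'$ are optimal at the values $a$ and $a'$, adding the two optimality inequalities gives $(a'-a)(t'-t)\ge0$. Module $1$'s equilibrium access is therefore at most $P(a+x^-)$ when $v_1<a$, and at least $P(a+x^+)$ when $v_1>a$. These numbers differ by $\gamma((x^+)^2-(x^-)^2)/2>0$. So $p$ is not robust in equilibrium.
\end{proof}

\begin{remark}[Interpretation]
The curvature hypothesis in \cite{dsn} serves to apply a fixed-point theorem. Theorem~\ref{thm:curvature} shows that no decisive rule can avoid such a hypothesis. If concavity fails at a single score profile, a small chance of meeting one active rival is enough to remove every pure equilibrium.
\end{remark}

\subsection{The threshold rule}

Set $\theta:=\sqrt{2/3}$. Define an activation function $\phi$ and constants $b,\kappa$ as follows. If $K=1$, let
\[
\phi(z)=z_+^2/2,\qquad b=\infty,\qquad\kappa=0 .
\]
If $K\ge2$, let
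\[
\phi(z)=\begin{cases}z_+^2/2,&z\le\theta,\\[2pt]1-\theta^2\exp(1-z/\theta),&z\ge\theta,\end{cases}
\qquad b=\theta,\qquad\kappa=1/\theta .
\]
In both cases $\phi$ is continuously differentiable. Write $f:=\phi'$ and $h:=f+\kappa\phi$. The formulas give two properties.
\begin{enumerate}
\item[(P1)] The function $f$ is $1$-Lipschitz, equals $z_+$ for $z\le b$, is positive for $z>0$, and satisfies $f\le b$ and $\kappa f\le1$.
\item[(P2)] The function $h$ is nondecreasing and $2$-Lipschitz. If $b<\infty$, it is constant on $[b,\infty)$.
\end{enumerate}

\begin{definition}[Threshold rule]
The \emph{threshold rule} is
\[
p_i^\star(s):=\phi(s_i-\tau),\qquad\text{where $\tau=\tau(s)$ solves }\sum_j\phi(s_j-\tau)=K .
\]
\end{definition}

The sum is continuous in $\tau$, strictly decreasing while positive, larger than $K$ for very negative $\tau$, and zero for large $\tau$. Hence $\tau$ exists and is unique. For $K=1$, the rule is $1.5$-entmax \cite{peters}, up to the scale of the scores.

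Throughout, we write
\[
z_i:=s_i-\tau,\qquad X:=\sum_jf(z_j)>0,\qquad w_i:=f(z_i)/X .
\]

\begin{lemma}[Derivative bounds for the threshold rule]\label{lem:deriv}
The map $p^\star$ is a continuously differentiable access rule, and
\[
g_i:=\frac{\partial p_i^\star}{\partial s_i}=f(z_i)(1-w_i)\in[0,\sqrt2].
\]
Moreover, $p_i^\star-s_i^2/2$ is strictly concave in $s_i$.
\end{lemma}

\begin{proof}
Since $X>0$, the implicit function theorem shows that $\tau$ is continuously differentiable, with $\partial\tau/\partial s_i=w_i$. This gives the formula for $g_i$. The upper bound follows from $\phi(z_i)\le1$ when $K=1$, and from $f\le\theta$ otherwise.

Fix $s_{-i}$, and put $f_i=f(z_i)$ and $Y=X-f_i$. Then $g_i=f_iY/(f_i+Y)$ is locally Lipschitz in $s_i$. Let a dot denote the derivative in $s_i$, which exists almost everywhere. By (P1), $\dot f_i\le\dot z_i=1-w_i$. Also
\[
Y=\sum_{j\ne i}h(z_j)-\kappa(K-p_i^\star).
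\]
Each $z_j$ with $j\ne i$ is nonincreasing in $s_i$, so (P1) and (P2) give $\dot Y\le\kappa g_i\le1-w_i$. Therefore
\[
\dot g_i=(1-w_i)^2\dot f_i+w_i^2\dot Y\le(1-w_i)\bigl[(1-w_i)^2+w_i^2\bigr]\le1-w_i .
\]
On the set where $w_i=0$ we have $g_i=0$, and so $\dot g_i=0$ almost everywhere on that set. Thus $\dot g_i<1$ almost everywhere, and $g_i-s_i$ is strictly decreasing.
\end{proof}

\begin{theorem}[Existence and uniqueness]\label{thm:unique}
For all $M>K\ge1$, the threshold rule is stable, determinate and robust in equilibrium. Under complete information, its pure equilibrium is its only Nash equilibrium.
\end{theorem}

\begin{proof}
Stability follows from Lemma~\ref{lem:deriv} and Theorem~\ref{thm:curvature}(a). Now assume complete information. Payoffs are strictly concave in own effort, also against mixed strategies, so every Nash equilibrium is pure.

For $y\ge0$, let $\psi_i(y)$ be the maximiser of $B_iyx-c_i(x)$ over $x\ge0$. By Assumption~\ref{ass}, $\psi_i$ is nondecreasing and $1$-Lipschitz, with $\psi_i(0)=0$. The first-order conditions say that $e_i=\psi_i(g_i)$. For $z\in\R$ and $X>0$, define
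\[
g(z,X):=f(z)\bigl(1-f(z)/X\bigr)_+,\qquad\Gamma_i(z,X):=z-\psi_i(g(z,X)).
\]
Every equilibrium satisfies
\begin{equation}\label{eq:system}
\Gamma_i(z_i,X)=v_i-\tau,\qquad\sum_i\phi(z_i)=K,\qquad\sum_ih(z_i)=X+\kappa K .
\end{equation}
The map $u\mapsto u(1-u/X)_+$ strictly reduces the distance between distinct points of $[0,\infty)$. Hence $\Gamma_i$ is strictly increasing in $z$. It is also nonincreasing in $X$.

Take two equilibria $(z,\tau,X)$ and $(z',\tau',X')$, ordered so that $\rho:=X'/X\ge1$. If $\tau'<\tau$, then
\[
\Gamma_i(z_i',X)\ge\Gamma_i(z_i',X')>\Gamma_i(z_i,X),
\]
so $z_i'>z_i$ for all $i$. This contradicts the second equation of \eqref{eq:system}. Thus $\tau'\ge\tau$, and
\begin{equation}\label{eq:compare}
\Gamma_i(z_i',X')\le\Gamma_i(z_i,X)\qquad\text{for all }i .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
h(z_i')-h(z_i)\le2(\sqrt\rho-1)f(z_i).
\end{equation}
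\begin{itemize}
\item If $z_i\le0$, then $\Gamma_i(z_i,X)=\Gamma_i(z_i,X')$. So \eqref{eq:compare} gives $z_i'\le z_i$, and \eqref{eq:claim} holds.
\item If $z_i\ge b$, then $h(z_i)$ is the maximum of $h$, and \eqref{eq:claim} holds.
\item If $0<z_i<b$, put $\hat z=\sqrt\rho\,z_i$. By (P2), it suffices to show that $h(z_i')\le h(\hat z)$. This is clear if $\hat z\ge b$. Otherwise $f(\hat z)=\hat z\le X'$, and
\[
g(\hat z,X')=\hat z-z_i^2/X=g(z_i,X)+(\hat z-z_i).
\]
Since $\psi_i$ is $1$-Lipschitz, $\Gamma_i(\hat z,X')\ge\Gamma_i(z_i,X)$. Then \eqref{eq:compare} gives $z_i'\le\hat z$.
\end{itemize}
Summing \eqref{eq:claim} and using the third equation of \eqref{eq:system}, we obtain $\rho-1\le2(\sqrt\rho-1)$. This says that $(\sqrt\rho-1)^2\le0$, so $X'=X$. We may now exchange the two equilibria, which gives $\tau'=\tau$ and then $z'=z$. The efforts therefore coincide.

Finally, the equilibrium lies in $[0,\sqrt2]^M$ and has a closed graph as a function of $v$. Hence it is continuous in $v$.
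\end{proof}

\section{Efficiency and Capture under the Threshold Rule}

\subsection{A bound for every information structure}

The loss splits into one term for each module. Let $I\in\{0,1\}^M$ indicate a set of $K$ highest values. Since $\sum_i(I_i-p_i^\star)=0$ and $v_i-\tau=z_i-e_i$,
\begin{equation}\label{eq:split}
\Lambda\bigl(v,p^\star(v+e)\bigr)=\sum_i\bigl(I_i-\phi(z_i)\bigr)(z_i-e_i).
\end{equation}
We bound each term after adding a correction that reflects the module's incentives. For $\eta\in[0,1]$, define
\[
D_\eta(e,u):=\frac12\int_0^u(e+\eta t)^2\,dt=\frac{e^2u}{2}+\frac{\eta eu^2}{2}+\frac{\eta^2u^3}{6},
\qquad
\lambda_\eta:=\frac{\theta^3}{\sqrt{1-\eta^2/3}} .
\]
The case $\eta=0$ will be used for equilibria, and the case $\eta>0$ for dynamics.

\begin{lemma}[Pointwise inequality]\label{lem:point}
For all $I\in\{0,1\}$, $z\in\R$, $\eta\in[0,1]$ and real $e$ with $0\le e\le b$,
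\[
\bigl(I-\phi(z)\bigr)(z-e)+D_\eta\bigl(e,f(z)-e\bigr)\le\lambda_\eta I .
\]
\end{lemma}

\begin{proof}
Write $u=f(z)-e$, and let $A$ denote the left-hand side. Note that $D_\eta(e,u)$ is nondecreasing in $u$ and vanishes at $u=0$.

\emph{Case 1: $z\le0$.} Here $\phi(z)=0$ and $u\le0$, so $A\le0$.

\emph{Case 2: $0<z\le b$.} Here $z=e+u$, and
\[
A=Iu-\frac12\int_0^u\bigl[(e+u)^2-(e+\eta t)^2\bigr]\,dt .
\]
If $u\le0$, then $0<e+u\le e+\eta t$ for $t\in[u,0]$. The oriented integral is then nonnegative, and $A\le0$. If $u>0$, the integrand is at least $u^2-\eta^2t^2$, so
\[
A\le Iu-\tfrac12(1-\eta^2/3)u^3 .
\]
For $I=0$ this is negative. For $I=1$ its maximum over $u>0$ is $\lambda_\eta$.

\emph{Case 3: $z>b$.} Then $K\ge2$ and $e\le b=\theta$. If $I=0$, both terms of $A$ are nonincreasing in $z$ on $[\theta,\infty)$, so Case 2 at $z=\theta$ gives $A\le0$.

Let $I=1$. On $[\theta,\infty)$ we have $1-\phi(z)=\theta f(z)$ and $zf(z)\le\theta^2$. Hence the first term of $A$ is at most $\theta^3-\theta ef(z)$. If $u\le0$, we are done. Otherwise $0<u\le\theta$, and
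\[
D_\eta(e,u)\le\frac{eu(e+u)}{2}+\frac{\eta^2u^3}{6}\le\frac{\theta ef(z)}{2}+\frac{\eta^2\theta^3}{6}.
\]
Thus $A\le\theta^3(1+\eta^2/6)\le\lambda_\eta$.
\end{proof}

\begin{theorem}[Loss in every equilibrium]\label{thm:upper}
For all $M>K\ge1$,
\[
\Loss(p^\star)\le K\,(2/3)^{3/2}.
\]
\end{theorem}

\begin{proof}
Fix an environment and a pure equilibrium. Since $g_i$ is bounded, we may differentiate conditional payoffs under the expectation. Whenever $e_i>0$, the first-order condition, \eqref{eq:cost} and Lemma~\ref{lem:deriv} give
\[
e_i\le c_i'(e_i)=B_i\,\E[g_i\mid t_i]\le\E[f(z_i)\mid t_i].
\]
In particular $e_i\le b$. Since $e_i$ is a bounded function of $t_i$, it also follows that
\[
\E\,D_0\bigl(e_i,f(z_i)-e_i\bigr)=\tfrac12\,\E\bigl[e_i^2\,(f(z_i)-e_i)\bigr]\ge0 .
\]
Apply Lemma~\ref{lem:point} with $\eta=0$ to each term of \eqref{eq:split}, and take expectations. As $\sum_iI_i=K$, the expected loss is at most $K\theta^3$.
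\end{proof}

\subsection{Gradient dynamics with changing values}

The same inequality controls projected pseudo-gradient dynamics of the kind studied in \cite{dsn}. We allow values, benefits and costs to change in every round, possibly in response to past play.

\begin{theorem}[Loss out of equilibrium]\label{thm:dynamics}
Let $(v^t,B^t,c^t)_{t\ge0}$ be any sequence satisfying Assumption~\ref{ass}, and let $0<\eta\le1$. Starting from $e^0=0$, let
\[
e_i^{t+1}=\Bigl[e_i^t+\eta\bigl(B_i^t\,g_i(v^t+e^t)-(c_i^t)'(e_i^t)\bigr)\Bigr]_+ .
\]
Then, for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\Lambda\bigl(v^t,p^\star(v^t+e^t)\bigr)\le\frac{K\,(2/3)^{3/2}}{\sqrt{1-\eta^2/3}} .
\]
\end{theorem}

\begin{proof}
Put $u_i^t=f(z_i^t)-e_i^t$. By \eqref{eq:cost} and Lemma~\ref{lem:deriv},
\[
0\le e_i^{t+1}\le(1-\eta)e_i^t+\eta f(z_i^t)=e_i^t+\eta u_i^t .
\]
By induction $e_i^t\le b$. Moreover,
\[
\frac{(e_i^{t+1})^3-(e_i^t)^3}{6\eta}\le\frac{(e_i^t+\eta u_i^t)^3-(e_i^t)^3}{6\eta}=D_\eta(e_i^t,u_i^t).
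\]
Sum Lemma~\ref{lem:point} over modules and rounds, and use \eqref{eq:split}. The cubes telescope, giving
\[
\sum_{t=0}^{T-1}\Lambda\bigl(v^t,p^\star(v^t+e^t)\bigr)+\frac1{6\eta}\sum_i(e_i^T)^3\le TK\lambda_\eta .\qedhere
\]
\end{proof}

\subsection{The depth of capture}

Under complete information we can also say which modules gain access.

\begin{proposition}[Bounded capture]\label{prop:capture}
In the equilibrium of $p^\star$ under complete information, $p_j^\star>0$ if and only if $v_j>\tau$. If $K=1$ and $\delta>0$, the slot goes to a module of value at most $\max_iv_i-\delta$ with probability at most $(1-\delta^2/2)_+$.
\end{proposition}

\begin{proof}
If $v_j>\tau$, then $z_j>0$ and $p_j^\star>0$. Conversely, if $p_j^\star>0$, then $w_j>0$ and
\[
e_j=\psi_j(g_j)\le g_j<f(z_j)\le z_j .
\]
Hence $v_j=\tau+z_j-e_j>\tau$.

Let $K=1$, and let module $i$ have the highest value. If no module of value at most $v_i-\delta$ has positive access, there is nothing to prove. Otherwise $\tau<v_i-\delta$, so $z_i>\delta$ and $p_i^\star>\delta^2/2$.
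\end{proof}

\begin{remark}[Interpretation]
Amplification can still reverse the order of two access probabilities, and it moves the threshold. But no module lifts itself across the equilibrium threshold. The modules with a chance of access always form a top segment of the ranking by intrinsic value, although the rule never observes that ranking.
\end{remark}

\section{Limits of Access Mechanisms}

\subsection{Stable rules}

Condition \eqref{eq:C} limits how quickly access can rise from a low level. The next lemma is a one-sided form of Glaeser's inequality \cite{glaeser}.

\begin{lemma}[Growth from a small probability]\label{lem:growth}
If $P:\R\to[0,1]$ and $P(t)-t^2/2$ is concave, then
\[
P(\delta)\le\tfrac12\bigl(\delta+\sqrt{2P(0)}\bigr)^2\qquad\text{for all }\delta\ge0 .
\]
\end{lemma}

\begin{proof}
By concavity, there is $q\in\R$ with $P(t)\le P(0)+qt+t^2/2$ for all $t$. Taking $t=-q$ and using $P\ge0$ gives $q^2\le2P(0)$. Now take $t=\delta$.
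\end{proof}

\begin{theorem}[The minimax loss]\label{thm:minimax}
Let $\mathcal P$ be the class of stable access rules, the class of determinate access rules, or the class of access rules that are robust in equilibrium. Put $\zeta:=\sqrt{2K/(M-K+1)}$. Then $p^\star\in\mathcal P$, and
\[
\left(\frac23\right)^{3/2}-\frac23\,\zeta\;\le\;\inf_{p\in\mathcal P}\frac{\Loss(p)}{K}\;\le\;\frac{\Loss(p^\star)}{K}\;\le\;\left(\frac23\right)^{3/2}.
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:unique} and~\ref{thm:upper}, only the first inequality remains. Let $p\in\mathcal P$. We may assume $\Loss(p)<\infty$, so $p$ is decisive. By Theorem~\ref{thm:curvature}, it satisfies \eqref{eq:C}.

Fix $\delta>0$. Choose a set $S$ of $K$ modules uniformly at random, and then choose $i\in S$ uniformly. Given $S\setminus\{i\}$, the index $i$ is uniform among the other $M-K+1$ modules. Hence
\[
\E\,p_i\bigl(\delta\one_{S\setminus\{i\}}\bigr)\le\frac{K}{M-K+1}=\frac{\zeta^2}{2}.
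\]
Apply Lemma~\ref{lem:growth} in coordinate $i$. Its bound is increasing and concave in $P(0)$, so Jensen's inequality gives $\E\,p_i(\delta\one_S)\le(\delta+\zeta)^2/2$. Thus some set $S$ satisfies
\begin{equation}\label{eq:profile}
\frac1K\sum_{i\in S}p_i(\delta\one_S)\le\frac{(\delta+\zeta)^2}{2}.
\end{equation}
Let $v=\delta\one_S$, and let all modules be passive. The equilibrium loss is at least $K\delta\bigl(1-(\delta+\zeta)^2/2\bigr)$. If $\zeta<\theta$, the choice $\delta=\theta-\zeta$ makes this equal to $\frac23K(\theta-\zeta)$, as required. If $\zeta\ge\theta$, the claimed bound is not positive.
\end{proof}

For one slot, \eqref{eq:profile} also shows that Proposition~\ref{prop:capture} is asymptotically best possible among rules satisfying \eqref{eq:C}, at every depth $\delta$. We next show that near-optimality determines the initial shape of the response to a single stimulus.

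\begin{corollary}[A threshold with quadratic onset]\label{cor:onset}
Let $K=1$ and $\varepsilon\ge0$, and let $p$ be a stable access rule with $\Loss(p)\le\theta^3+\varepsilon$. Let $\bar P(t):=\frac1M\sum_ip_i(t\one_{\{i\}})$ be the average access of a module with score $t$ when all other scores are zero. Then
\[
-\frac\varepsilon\theta\le\bar P(t)-\frac{t_+^2}{2}\le\frac3{\sqrt M}\qquad\text{for all }t\le\theta .
\]
\end{corollary}

\begin{proof}
We have $\bar P(0)=1/M$, so the claim for $t\le0$ follows from monotonicity. By Theorem~\ref{thm:curvature}, $\bar P(t)-t^2/2$ is concave. On $[0,\theta]$, Lemma~\ref{lem:growth} bounds it above by $\theta\sqrt{2/M}+1/M\le3/\sqrt M$.

Environments with passive modules give $\theta(1-\bar P(\theta))\le\theta^3+\varepsilon$. Since $1-\theta^2=\theta^2/2$, this is the lower bound at $t=\theta$. The lower bound also holds at $t=0$, and concavity extends it to $[0,\theta]$.
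\end{proof}

\begin{corollary}[The logit rule]\label{cor:logit}
Let $K=1$ and $\beta>0$. The rule $p_i(s)\propto\exp(\beta s_i)$ is stable if and only if $\beta^2\le6\sqrt3$. In that case $\Loss(p)\ge0.15\ln(M-1)$.
\end{corollary}

\begin{proof}
The rule is decisive. Its second derivative in own score is $\beta^2p_i(1-p_i)(1-2p_i)$, whose maximum is $\beta^2/(6\sqrt3)$, as computed in \cite{dsn}. Theorem~\ref{thm:curvature} gives the first claim.

Let all modules be passive. Give one of them value $\ln(M-1)/\beta$ and the others value zero. The first gains access with probability $1/2$, so the loss is $\ln(M-1)/(2\beta)\ge0.15\ln(M-1)$.
\end{proof}

\subsection{Arbitrary mechanisms}

We finally drop stability, continuity and monotonicity. In a \emph{general mechanism}, the modules may exchange messages with a mediator and with one another, before and after choosing effort. The $K$ slots are then allocated as a possibly random function of the messages and scores. The mechanism may depend on the environment. Payoffs are unchanged, and a module's value and effort are visible to others only through its score.

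\begin{theorem}[A lower bound without stability]\label{thm:general}
Let $n:=\lfloor M/K\rfloor\ge2$. There is an environment with independent, privately known values in which every Bayes--Nash equilibrium of every general mechanism has expected loss at least
\[
K\theta\left(\max\left\{\frac49,\ \frac23-\frac1{2\sqrt K}\right\}-\frac5n\right).
\]
\end{theorem}

\begin{proof}
Let $Kn$ modules draw their values independently from a distribution on $[0,\theta]$ that has mass $\pi>0$ at zero. Let $V$ denote one such draw. Any remaining modules have value zero. Every module observes only its own value and has cost $x^2/2$. It has benefit $1$ if its value is zero, and is passive otherwise.

Fix a mechanism and an equilibrium. For $i\le Kn$, let $Q_i(x)$ be the access probability of module $i$ given $v_i=x$. Passive types exert no effort. The type with value zero can therefore imitate type $x$ by following its messaging strategy and exerting effort $x$. By independence, this yields payoff $Q_i(x)-x^2/2$. The equilibrium payoff of type zero is at most $Q_i(0)$. Hence
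\[
Q_i(x)\le Q_i(0)+x^2/2\qquad\text{for almost every type }x .
\]
Feasibility gives $\pi\sum_{i\le Kn}Q_i(0)\le K$. The expected value that gains access is therefore
\begin{equation}\label{eq:obtained}
\sum_{i\le Kn}\E[v_iQ_i(v_i)]\le\frac{Kn}{2}\,\E V^3+\frac K\pi\,\E V .
\end{equation}
We use two distributions.

\emph{First distribution.} Let $V=\theta$ with probability $1/n$, and $V=0$ otherwise. The number $N$ of positive values has mean $K$ and variance at most $K$. So the expected optimum is
\[
\theta\,\E\min\{N,K\}=\theta\bigl(K-\tfrac12\E|N-K|\bigr)\ge\theta\bigl(K-\tfrac12\sqrt K\bigr).
\]
The right-hand side of \eqref{eq:obtained} equals $K\theta\bigl(\frac13+\frac1{n-1}\bigr)$. The loss is thus at least $K\theta\bigl(\frac23-\frac1{2\sqrt K}-\frac2n\bigr)$.

\emph{Second distribution.} Let $V/\theta$ have density $\frac2nu^{2/n-1}$ on $(1/n,1]$, with the remaining mass $\pi=n^{-2/n}$ at zero. Then
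\[
\E V\le\frac{2\theta}{n},\qquad\E V^3\le\frac{2\theta^3}{3n},\qquad\frac1\pi<2.1 .
\]
So the right-hand side of \eqref{eq:obtained} is at most $K\theta\bigl(\frac29+\frac{4.2}{n}\bigr)$. Split the $Kn$ modules into $K$ groups of size $n$. The largest value in a group, divided by $\theta$, has density $2u$ on $(1/n,1]$. Choosing the best module of each group shows that the expected optimum is at least $\frac23K\theta(1-n^{-3})$. The loss is thus at least $K\theta\bigl(\frac49-\frac5n\bigr)$.

Choose the distribution that gives the larger bound.
\end{proof}

\begin{remark}[Interpretation]
The threshold rule guarantees a loss of at most $\frac23K\theta$. When slots are scarce, communication and knowledge of the prior can therefore remove asymptotically at most one third of the worst-case loss. When slots are scarce and also numerous, they can remove only a vanishing fraction of it.
\end{remark}

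\section{Discussion}

The optimal constant has a simple origin. A module in a large crowd has almost no chance of access. If raising its score by $\delta$ bought much more than the least cost $\delta^2/2$ of doing so, its best response would jump. A stable rule can therefore give a lead of $\delta$ only about $\delta^2/2$ in probability, even when the lead reflects real value. The resulting loss is $\delta(1-\delta^2/2)$, whose maximum is $(2/3)^{3/2}$.

The worst case in Theorem~\ref{thm:minimax} involves no effort at all. Theorem~\ref{thm:upper} shows that, under the threshold rule, cost asymmetries, private information and correlated play add nothing to this limiting worst case. The same is not automatic for other rules, and smoothness alone does not give efficiency. The logit rule leaves some probability on every distractor, and a stable logit rule cannot be sharp enough to exclude a large crowd.

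Workspace experiments report a nonlinear threshold for conscious access \cite{delcul}. Corollary~\ref{cor:onset} gives a normative reason for a threshold within this model. With one slot and many modules, any nearly optimal stable rule must almost ignore a stimulus below the background and initially respond quadratically above it. We do not claim that this describes a neural mechanism.

\section{Conclusion}

Among decisive access rules, stability is equivalent to a one-sided curvature bound. This bound forces a worst-case loss of $(2/3)^{3/2}\sqrt{\bar B/m}$ per slot in the limit of scarce slots. A threshold rule that depends only on $K$ and $\bar B/m$ never loses more than this in expectation in equilibrium, whatever the number of modules and whatever they know.

\subsection{Limitations and Future Work}

The upper and lower bounds meet only as $M/K\to\infty$. We do not determine the optimal rule for fixed $M$ and $K$. For general mechanisms with a fixed number of slots, a gap of at most a factor $3/2$ remains in this limit.

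Theorem~\ref{thm:curvature}(b) uses an environment in which modules are uncertain about values, including their own. Under complete information we derive \eqref{eq:C} from uniqueness or from continuity of equilibrium access. We do not know whether existence alone, under complete information, forces the same loss.

The lower bounds use passive modules, which the assumptions of \cite{dsn} allow. A smaller loss may be possible when all modules are known to have similar benefits and costs. Finally, our objective counts the value that is broadcast and does not charge for effort. The optimal rule for welfare net of effort costs remains open, as does the convergence of the gradient dynamics under the threshold rule.

\end{document}
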